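\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\hD}{\widehat D}
\newcommand{\tD}{\widetilde D}

\title{Anytime Bounds for Self-Normalized Kullback--Leibler Estimation\\
and the Price of Adaptive Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phan, Mackey and Alvarez-Melis proved two moment-free bounds for importance sampling with a fixed sample size. The resampled output is no farther from the proposal than the target is, in Kullback--Leibler (KL) divergence, and the entropy-based estimator of the target's divergence overshoots by at most $\log2$ on average. We show that both bounds fail under adaptive stopping, and determine by how much. If the target's divergence is at most $d\le\log N$ and at most $N$ samples are drawn, the worst-case divergence of the output is $d\log(\log N/d)+O(d+1)$. For a fixed target and proposal, it stays bounded over all stopping rules exactly when the weights have a finite $w\log w\log\log w$ moment. Our main tool is a new estimator that replaces logarithms by harmonic numbers and is a nonnegative reverse supermartingale. It obeys a sharp time-uniform tail bound, and its expectation bounds the output's divergence from above with no overshoot at all. Among estimators with the latter property, it has the smallest worst-case bias.
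\end{abstract}

\section{Introduction}

Self-normalized importance sampling (SNIS) approximates a target $p$, known up to a constant, by reweighting draws from a proposal $q$. We assume that $p$ and $q$ are mutually absolutely continuous, with $w=dp/dq$, and that $D=\KL(p\|q)$ is finite. Logarithms are natural and $\log_+y=\log\max\{1,y\}$. For $X_1,X_2,\ldots$ i.i.d.\ from $q$, put
\[
W_i=w(X_i),\qquad S_n=\sum_{i=1}^nW_i,\qquad \lambda_i=\frac{W_i}{S_n},\qquad
\hD_n=\sum_{i=1}^n\lambda_i\log(n\lambda_i)\in[0,\log n].
\]
The dependence of $\bm\lambda=(\lambda_1,\dots,\lambda_n)$ on $n$ is left implicit. Resampling returns $X_I$ with $I\sim\operatorname{Cat}(\bm\lambda)$, and $p_n$ denotes the law of $X_I$. \citet{phan} proved that, for every fixed $n$,
\begin{equation}\label{eq:source}
\E[\hD_n]<D+\log2,\qquad \KL(p_n\|q)\le\min\{\E[\hD_n],D\}.
\end{equation}
Their examples show that $\E[\hD_n]$ can exceed $D$, so some slack is needed for this estimator.

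The bounds $D+\log2$ and $D$ do not depend on $n$. This suggests that they might survive when the user watches the samples and decides when to stop. We determine how far this is true. A \emph{random sample size} is any positive integer random variable $\tau$, which may depend on the whole sequence $(X_i)$. It is a \emph{stopping time} if $\{\tau=n\}$ is determined by $X_{1:n}$. We write $p_\tau$ for the unconditional law of the point resampled from $X_1,\dots,X_\tau$.

\paragraph{Main Results.}
For real $y>0$, let $H_y=\sum_{k\ge1}\big(\frac1k-\frac1{k+y}\big)$ be the harmonic number. Equivalently, $H_y=\psi(y+1)+\gamma$, with $\psi$ the digamma function and $\gamma$ Euler's constant. Replacing each logarithm in $\hD_n=\log n-\sum_i\lambda_i\log(1/\lambda_i)$ by a harmonic number gives the \emph{harmonic estimator}
\[
\tD_n=H_n-\sum_{i=1}^n\lambda_iH_{1/\lambda_i}.
\]
It uses only the normalized weights, and $0\le\tD_n\le\hD_n\le\tD_n+\frac12$ for every sample (Lemma~\ref{lem:compare}). This change removes the slack in \eqref{eq:source} and controls all sample sizes at once.

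\begin{theorem}[Anytime Universal Bound]\label{thm:anytime}
The sequence $(\tD_n)$ is a reverse supermartingale for the exchangeable filtration. Its expectation is nondecreasing in $n$, tends to $D$, and satisfies
\begin{equation}\label{eq:sandwich}
\KL(p_n\|q)\le\E[\tD_n]\le D\qquad\text{for all }n\ge1.
\end{equation}
Moreover, for every $x>0$,
\begin{equation}\label{eq:tail}
\Pr\Big(\sup_{n\ge1}\tD_n\ge x\Big)\le\frac Dx.
\end{equation}
This is sharp: for all $0<d<x$, the supremum of the left side over pairs with $D\le d$ equals $d/x$.
\end{theorem}

The proof is in Appendix~\ref{app:anytime}. It rests on a deterministic inequality: deleting a uniformly chosen point from any pool cannot increase the harmonic estimator on average.

The tail in \eqref{eq:tail} just fails to be integrable. Our second result shows that a stopping rule can exploit this, although it cannot see the future.

\begin{theorem}[Price of Adaptive Stopping]\label{thm:price}
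Let $N\ge2$ be an integer and $0<d\le\log N$.
\begin{enumerate}
\item[(i)] If $D\le d$, every random sample size with $\E[\tau]\le N$ satisfies
\[
\KL(p_\tau\|q)\le\E[\hD_\tau]+1\le d\log\frac{\log N}{d}+d+\frac52.
\]
\item[(ii)] There are a pair on $\{0,1\}$ with $D\le d$ and a stopping time $\tau\le N$ such that
\[
\KL(p_\tau\|q)\ge d\log\frac{\log N}{d}-d-1.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. For fixed $d$, the worst cases of $\KL(p_\tau\|q)$ and of $\E[\hD_\tau]$ are thus both $d\log\log N+O(1)$. Neither quantity is bounded by any function of $D$ alone. Taking $d=(\log\log N)^{-1/2}$ even gives examples in which $D\to0$ while $\KL(p_\tau\|q)\to\infty$.

These examples change with $N$. For a single pair, let $\Gamma(p,q)$ be the supremum of $\KL(p_\tau\|q)$ over bounded stopping times, and define
\[
L=\log_+w,\qquad \mu=1+D,\qquad \Lambda=\E_p\Big[L\log_+\frac L\mu\Big].
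\]

\begin{theorem}[Exact Moment Condition]\label{thm:moment}
If $\Lambda=\infty$, then $\Gamma(p,q)=\infty$. Otherwise,
\[
|\Gamma(p,q)-\Lambda|\le\mu\log\Big(2+\frac\Lambda\mu\Big)+10\mu,
\]
and the upper bound applies to $\KL(p_\tau\|q)$ for every random sample size. In particular,
\[
\Gamma(p,q)<\infty\iff\E_q\big[w\,\log_+w\,\log_+\log_+w\big]<\infty.
\]
\end{theorem}

The proof is in Appendix~\ref{app:moment}. The theorem identifies the leading constant, since $\Gamma/\Lambda\to1$ uniformly as $\Lambda/\mu\to\infty$. Its moment condition is strictly stronger than $D<\infty$. For example, take $q(y)\propto e^{-y}$ and $p(y)\propto(y\log y)^{-2}$ on $(e,\infty)$. Then $L(y)\sim y$ as $y\to\infty$, so $D<\infty$ and $\Lambda=\infty$.

Finally, we ask whether another estimator could improve on \eqref{eq:sandwich}. Fix $N$, and call a measurable function $\phi$ of the $N$ normalized weights an \emph{overshoot-free certificate} if, for every pair, $\phi(\bm\lambda)$ is integrable and $\KL(p_N\|q)\le\E[\phi(\bm\lambda)]\le\KL(p\|q)$.

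\begin{theorem}[Optimality of the Harmonic Estimator]\label{thm:optimal}
For $N\ge2$, every overshoot-free certificate satisfies
\[
\sup_{p,q}\big\{\E[\phi(\bm\lambda)]-\KL(p_N\|q)\big\}\ge H_{N-1}-\log N,
\]
and equality holds for $\phi(\bm\lambda)=\tD_N$.
\end{theorem}

The proof is in Appendix~\ref{app:optimal}, and assumes no continuity or symmetry of $\phi$. The optimal value increases to $\gamma\approx0.577$ as $N\to\infty$.

\section{Divergence Guarantees for Adaptive Soft Best-of-$N$}

\subsection{Test-Time Alignment with Adaptive Compute}

Fix a prompt, a base policy $\pi_0$, a reward $r$ and an inverse temperature $\beta>0$. Soft Best-of-$N$ \citep{verdun} draws $N$ responses from $\pi_0$ and selects one with probability proportional to $e^{\beta r}$. This is resampling with proposal $\pi_0$ and with the Gibbs policy $\pi_\beta\propto\pi_0e^{\beta r}$ as target. By \eqref{eq:source}, the resulting policy $\pi_{N,\beta}$ stays within $D_\beta=\KL(\pi_\beta\|\pi_0)$ of the base policy. At fixed $N$, choosing $\beta$ therefore sets a KL budget.

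To save computation, one may stop generating once a good response has appeared \citep{manvi}. Let $\pi_{\tau,\beta}$ be the policy that applies the same selection rule to the first $\tau$ responses.

\subsection{KL Guarantees}

\begin{corollary}[KL Guarantees for Adaptive Soft Best-of-$N$]\label{cor:sbon}
Suppose $0<D_\beta<\infty$. For every fixed $N$,
\begin{equation}\label{eq:fixed}
\E[\tD_N]-\gamma<\KL(\pi_{N,\beta}\|\pi_0)\le\E[\tD_N]\le\min\{\E[\hD_N],D_\beta\}.
\end{equation}
Let $\sigma_\beta$ be the standard deviation of $\beta r$ under $\pi_\beta$. For every random sample size,
\begin{equation}\label{eq:variance}
\KL(\pi_{\tau,\beta}\|\pi_0)\le D_\beta+3\sigma_\beta+6.
\end{equation}
If $0\le r\le R_{\max}$, then also
\begin{equation}\label{eq:bounded}
\KL(\pi_{\tau,\beta}\|\pi_0)\le D_\beta+D_\beta\log\frac{\beta R_{\max}}{D_\beta}+\frac32.
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. We note three consequences of these results.

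\paragraph{A Tighter Certificate.}
By \eqref{eq:fixed}, $\E[\tD_N]$ improves on both terms of the minimum in \eqref{eq:source}. It also brackets the policy divergence within $\gamma$ nats, with no auxiliary samples.

\paragraph{Early Stopping Breaks the Budget.}
The example behind Theorem~\ref{thm:price}(ii) has a binary reward and stops at the first success. The effect is visible at moderate sizes. With $N=1000$, success probability $10^{-3}$ and $e^\beta=111$, the Gibbs policy has divergence about $0.37$. The sum in \eqref{eq:b} below gives the stopped policy a divergence of about $0.84$.

\paragraph{What Survives.}
The bound $\KL(\pi_{\tau,\beta}\|\pi_0)\le\E[\hD_\tau]+1$ holds for every rule (Lemma~\ref{lem:stopped}), so the stopped pools still certify the shift. By \eqref{eq:variance}, the budget itself is nearly preserved when $D_\beta$ is large compared with $1+\sigma_\beta$.

\section{Related Work}

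The entropy of the normalized weights was used as a diagnostic by \citet{cappe} and \citet{cornebise}. The closest work to ours is that of \citet{phan}, who proved \eqref{eq:source} and thereby sharpened the bounded-reward guarantee of \citet{aminian}. They ask about smaller slack, other functionals of the weights, and other ways of scaling test-time compute. Their bounds are for a fixed sample size, as are the Best-of-$N$ bounds of \citet{beirami} and \citet{mroueh}. The data-processing argument for \eqref{eq:bon} below follows the last paper.

\citet{manole} obtain time-uniform bounds from the fact that convex functionals of an empirical measure are reverse \emph{sub}martingales. We borrow their use of the exchangeable filtration. Their theorem does not cover $\hD_n$, whose expectation starts at zero and need not be monotone. The harmonic estimator is a reverse \emph{super}martingale, which is why the population value $D$ appears in \eqref{eq:tail}. For ordinary sample means, $L\log L$ is the classical condition for an integrable supremum \citep{burkholder} and for a finite optimal stopping value \citep{mccabe,davis}. Theorem~\ref{thm:moment} is a quantitative analogue for the divergence of the resampled law, and its lower bound adapts their threshold rules.

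Exponential races are a standard representation of resampling \citep{maddison,theis}. \citet{maji} relate entropy to the winning perturbation, and conditioning on the first unselected arrival is familiar from priority sampling \citep{duffield}. \citet{shin} use a uniform race and monotone density ratios to bound the distance to the target at fixed $N$. Digamma corrections are known in entropy estimation from counts \citep{grassberger}. We are not aware of an earlier appearance of $\tD_n$ or of its leave-one-out inequality.

\section{Conclusion}

After a harmonic correction, the universal bounds for SNIS hold with zero slack and extend to all sample sizes at once in probability. They do not extend in expectation: adaptive stopping costs a factor $\log\log N$ in the worst case, and one extra iterated logarithm in the moment condition decides whether the cost is bounded for a given pair.

Two limitations remain. Theorem~\ref{thm:price} does not determine the term of order $d$, which matters when $d$ is comparable to $\log N$. All our results also keep the proposal fixed, and we do not treat proposals that adapt to earlier samples.

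\begin{thebibliography}{99}\small
\bibitem[Aminian et~al.(2026)]{aminian} G.~Aminian, I.~Shenfeld, A.~R. Asadi, A.~Beirami and Y.~Mroueh. Best-of-$N$ through the smoothing lens: KL divergence and regret analysis. \emph{ICLR}, 2026.
\bibitem[Beirami et~al.(2024)]{beirami} A.~Beirami et al. Theoretical guarantees on the best-of-$n$ alignment policy. arXiv:2401.01879, 2024.
\bibitem[Burkholder(1962)]{burkholder} D.~L. Burkholder. Successive conditional expectations of an integrable function. \emph{Ann. Math. Statist.}, 33, 1962.
\bibitem[Capp\'e et~al.(2008)]{cappe} O.~Capp\'e, R.~Douc, A.~Guillin, J.-M. Marin and C.~P. Robert. Adaptive importance sampling in general mixture classes. \emph{Stat. Comput.}, 18, 2008.
\bibitem[Cornebise et~al.(2008)]{cornebise} J.~Cornebise, E.~Moulines and J.~Olsson. Adaptive methods for sequential importance sampling with application to state space models. \emph{Stat. Comput.}, 18, 2008.
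\bibitem[Davis(1971)]{davis} B.~Davis. Stopping rules for $S_n/n$, and the class $L\log L$. \emph{Z. Wahrsch. Verw. Gebiete}, 17, 1971.
\bibitem[Duffield et~al.(2007)]{duffield} N.~Duffield, C.~Lund and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{J. ACM}, 54, 2007.
\bibitem[Grassberger(2003)]{grassberger} P.~Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.
\bibitem[Maddison(2016)]{maddison} C.~J. Maddison. A Poisson process model for Monte Carlo. In \emph{Perturbations, Optimization, and Statistics}. MIT Press, 2016.
\bibitem[Maji et~al.(2014)]{maji} S.~Maji, T.~Hazan and T.~Jaakkola. Active boundary annotation using random MAP perturbations. \emph{AISTATS}, 2014.
\bibitem[Manole and Ramdas(2023)]{manole} T.~Manole and A.~Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
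\bibitem[Manvi et~al.(2024)]{manvi} R.~Manvi, A.~Singh and S.~Ermon. Adaptive inference-time compute: LLMs can predict if they can do better, even mid-generation. arXiv:2410.02725, 2024.
\bibitem[McCabe and Shepp(1970)]{mccabe} B.~J. McCabe and L.~A. Shepp. On the supremum of $S_n/n$. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem[Mroueh(2024)]{mroueh} Y.~Mroueh. Information theoretic guarantees for policy alignment in large language models. arXiv:2406.05883, 2024.
\bibitem[Phan et~al.(2026)]{phan} B.~Phan, L.~Mackey and D.~Alvarez-Melis. Universal bounds for self-normalized Kullback--Leibler estimation. arXiv:2610.12851, 2026.
\bibitem[Shin et~al.(2026)]{shin} S.~Shin, J.~Pang and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
\bibitem[Tak\'acs(1967)]{takacs} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
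\bibitem[Theis and Yosri(2022)]{theis} L.~Theis and N.~Yosri. Algorithms for the communication of samples. \emph{ICML}, 2022.
\bibitem[Verdun et~al.(2025)]{verdun} C.~M. Verdun, A.~Oesterling, H.~Lakkaraju and F.~P. Calmon. Soft best-of-$n$ sampling for model alignment. arXiv:2505.03156, 2025.
\end{thebibliography}

\appendix

\section{Preliminaries}

We first recall four standard results.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale with initial mean at most $c$ reaches the level $x>0$ with probability at most $c/x$.
\item \emph{Donsker--Varadhan formula.} $\KL(P\|Q)=\sup_f\{\E_P[f]-\log\E_Q[e^f]\}$, over bounded measurable $f$. By truncation, each nonnegative $f$ with $\E_Q[e^f]<\infty$ also gives a lower bound.
\item \emph{Association inequality.} If $f$ is nondecreasing, $g$ is bounded and nonincreasing, and $f(W)$ is integrable, then $\E[f(W)g(W)]\le\E[f(W)]\,\E[g(W)]$.
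\item \emph{Ballot theorem} \citep{takacs}. If $\xi_1,\xi_2,\dots$ are i.i.d.\ nonnegative integers with mean $\theta<1$, then $\Pr(\xi_1+\dots+\xi_n<n\text{ for all }n\ge1)=1-\theta$.
\end{itemize}

Let $\mathcal G_n$ be the $\sigma$-field generated by the functions of $(X_i)_{i\ge1}$ that are symmetric in $X_1,\dots,X_n$. This decreasing sequence is the exchangeable filtration. For symmetric statistics $Z_n$ of $X_{1:n}$, let $Z_{n-1}^{(-j)}$ denote the statistic of $X_{1:n}$ with $X_j$ deleted.

\begin{lemma}[Maximal Inequality]\label{lem:ville}
Let $Z_n\ge0$ be symmetric statistics such that $\E[Z_n]\le c$ and $\frac1n\sum_{j=1}^nZ_{n-1}^{(-j)}\le Z_n$ for all $n\ge2$. Then $(Z_n)_{n\ge1}$ is a reverse supermartingale, $\E[Z_n]$ is nondecreasing, and $\Pr(\sup_nZ_n\ge x)\le c/x$.
\end{lemma}

\begin{proof}
By exchangeability, $\E[Z_{n-1}\mid\mathcal G_n]=\frac1n\sum_jZ_{n-1}^{(-j)}\le Z_n$. Hence $Z_m,Z_{m-1},\dots,Z_1$ is a supermartingale for each $m$. Apply Ville's inequality at a level $x'<x$, and let $m\to\infty$ and then $x'\uparrow x$.
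\end{proof}

\begin{lemma}[Comparison of the Estimators]\label{lem:compare}
For every sample, $0\le\tD_n\le\hD_n\le\tD_n+\frac12\max_i\lambda_i$.
\end{lemma}

\begin{proof}
The map $y\mapsto H_y$ is concave and $\sum_i\lambda_i\cdot\lambda_i^{-1}=n$, so $\tD_n\ge0$ by Jensen's inequality. The standard integral formula for the digamma function gives
\[
\rho(y):=H_y-\log y-\gamma=\int_0^\infty\Big(\frac1s-\frac1{e^s-1}\Big)e^{-ys}\,ds.
\]
The bracket lies in $(0,\frac12)$, so $\rho$ is convex and $0<\rho(y)<1/(2y)$. Now
$\hD_n-\tD_n=\sum_i\lambda_i\rho(1/\lambda_i)-\rho(n)$.
This is nonnegative by Jensen's inequality, and at most $\frac12\sum_i\lambda_i^2\le\frac12\max_i\lambda_i$.
\end{proof}

\section{A Leave-One-Out Lemma}\label{app:race}

\paragraph{The race.}
Fix $n\ge2$. Let $E_1,\dots,E_n$ be independent standard exponentials, independent of the sample, and put
\[
T_i=E_i/W_i,\qquad V_i=1-e^{-E_i}.
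\]
Let $I$ and $J$ be the indices of the smallest and second smallest $T_i$, and set $T=T_J$. Write $\E'$ for expectation given $X_{1:n}$. The $V_i$ are uniform, so $\log V_I$ and $\log V_J$ are integrable, both conditionally and unconditionally.

Given the sample, $I\sim\operatorname{Cat}(\bm\lambda)$ is independent of $T_I$, which is exponential with rate $S_n$. So, given also $I=i$, the variable $E_I$ is exponential with rate $1/\lambda_i$. An exponential $Z$ with rate $y$ satisfies
\[
\E[-\log(1-e^{-Z})]=\sum_{k\ge1}\frac{\E[e^{-kZ}]}k=\sum_{k\ge1}\frac{y}{k(k+y)}=H_y.
\]
Therefore
\begin{equation}\label{eq:rep}
\tD_n=H_n+\E'[\log V_I],
\end{equation}
and the same formula holds for a pool of size one. Given the sample, $I$ and the other clocks, $V_I$ is uniform on $(0,1-e^{-TW_I})$. Hence
\begin{equation}\label{eq:minusone}
\E'[\log V_I]=\E'[\log(1-e^{-TW_I})]-1.
\end{equation}

\begin{lemma}[Leave-One-Out Lemma]\label{lem:loo}
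For every sample of size $n\ge2$,
\[
\frac1n\sum_{j=1}^n\tD_{n-1}^{(-j)}\le\tD_n.
\]
The same inequality holds for $M_n^\varphi=\sum_i\lambda_i\varphi(W_i)$ whenever $\varphi$ is nondecreasing.
\end{lemma}

\begin{proof}
We first compare the winner with the runner-up. Given the sample, $(I,J,T)$ has density
\[
(1-e^{-tW_i})\,W_je^{-tW_j}\prod_{k\ne i,j}e^{-tW_k}
=W_iW_je^{-tS_n}\,u_t(W_i),\qquad u_t(v)=\frac{e^{tv}-1}{v},
\]
at $(i,j,t)$. The function $u_t$ is increasing. Let $f(t,v)$ be nondecreasing in $v$, with the expectations below finite. Pairing $(i,j)$ with $(j,i)$ gives
\begin{multline}\label{eq:runner}
\E'[f(T,W_I)-f(T,W_J)]\\
=\sum_{i<j}W_iW_j\int_0^\infty e^{-tS_n}\big(u_t(W_i)-u_t(W_j)\big)\big(f(t,W_i)-f(t,W_j)\big)\,dt\ge0.
\end{multline}

Now run the $n$ leave-one-out races with the same clocks. Deleting $j\ne I$ leaves $I$ as the winner, while deleting $I$ makes $J$ the winner. By \eqref{eq:rep} and $H_n=H_{n-1}+1/n$,
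\begin{align*}
\frac1n\sum_j\tD_{n-1}^{(-j)}
&=H_{n-1}+\frac{n-1}n\E'[\log V_I]+\frac1n\E'[\log V_J]\\
&=\tD_n-\frac1n\E'[1+\log V_I-\log V_J].
\end{align*}
Take $f(t,v)=\log(1-e^{-tv})$, so that $\log V_J=f(T,W_J)$. By \eqref{eq:minusone}, the last expectation equals $\E'[f(T,W_I)-f(T,W_J)]$, which is nonnegative.

In the same way, $M_n^\varphi=\E'[\varphi(W_I)]$ exceeds its leave-one-out average by $\frac1n\E'[\varphi(W_I)-\varphi(W_J)]$. This is nonnegative by \eqref{eq:runner}.
\end{proof}

\paragraph{Conditioning on the second arrival.}
We now average over the sample. The pairs $(X_i,T_i)$ are i.i.d., and $T_i$ has the continuous, strictly increasing distribution function $F(t)=\E_q[1-e^{-tw}]$. Let $q_t$ be the law of $X_1$ given $T_1<t$, so that
\[
\frac{dq_t}{dq}=g_t(w),\qquad g_t(v)=\frac{1-e^{-tv}}{F(t)}.
\]

\begin{lemma}[Mixture Representation]\label{lem:mixture}
For $n\ge2$, the law of $X_I$ given $T=t$ is $q_t$, and
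\[
\E[\tD_n]=\E[\KL(q_T\|q)].
\]
For every $t>0$ we have $\KL(q_t\|q)\le D$. We also have $\E_{q_t}[\varphi(w)]\le\E_p[\varphi(w)]$ for all nondecreasing $\varphi$ with $\E_p|\varphi(w)|<\infty$.
\end{lemma}

\begin{proof}
The first claim follows from
\[
\Pr(X_I\in A,\,T\in dt)=n(n-1)\Pr(X_1\in A,\,T_1<t)\,(1-F(t))^{n-2}\,dF(t).
\]
The variable $F(T)$ is the second smallest of $n$ uniforms, so $\E[-\log F(T)]=H_n-1$. By \eqref{eq:minusone} and \eqref{eq:rep},
\[
\E[\KL(q_T\|q)]=\E[\log g_T(W_I)]=\E[\log V_I]+1+(H_n-1)=\E[\tD_n].
\]
The density $dq_t/dp=g_t(w)/w$ is bounded and nonincreasing in $w$. The association inequality under $p$ gives the claim about $\varphi$. Apply it to $\varphi=\log g_t$. This function is integrable because $g_t(v)$ lies between two constant multiples of $\min\{1,v\}$, and $\E_p[\log_+(1/w)]\le1/e$. We obtain
\[
\KL(q_t\|q)=\E_{q_t}[\log g_t(w)]\le\E_p[\log g_t(w)]=D-\KL(p\|q_t)\le D.\qedhere
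\]
\end{proof}

In particular, $\E[M_n^\varphi]\le\E_p[\varphi(w)]$ for $n\ge2$. Lemmas~\ref{lem:ville} and~\ref{lem:loo} then give, for nonnegative nondecreasing $\varphi$,
\begin{equation}\label{eq:snismax}
\Pr\Big(\sup_nM_n^\varphi\ge x\Big)\le\frac{\E_p[\varphi(w)]}x.
\end{equation}

\section{Proof of Theorem~\ref{thm:anytime}}\label{app:anytime}

\subsection{The Bounds}
For $n=1$ we have $\tD_1=0$ and $p_1=q$. For $n\ge2$, Lemma~\ref{lem:mixture} shows that $p_n$ is the mixture of the laws $q_T$. By convexity,
\[
\KL(p_n\|q)\le\E[\KL(q_T\|q)]=\E[\tD_n]\le D.
\]
Lemmas~\ref{lem:ville}, \ref{lem:compare} and~\ref{lem:loo} give the reverse supermartingale property, the monotonicity and \eqref{eq:tail}. The strong law gives $\max_i\lambda_i\to0$ and
\begin{equation}\label{eq:split}
\hD_n=\sum_{i=1}^n\lambda_i\log W_i-\log\frac{S_n}n\longrightarrow D
\end{equation}
almost surely. So $\tD_n\to D$ almost surely. Fatou's lemma and \eqref{eq:sandwich} yield $\E[\tD_n]\to D$.

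\subsection{Sharpness}
Let $q$ be Bernoulli$(\epsilon)$ and let $w(1)/w(0)=R>1$. If $K_n$ counts the ones among $X_{1:n}$, then $D=\kappa_R(\epsilon)$ and $\hD_n=\kappa_R(K_n/n)$, where
\[
\kappa_R(u)=\frac{uR\log R}{1+u(R-1)}-\log\big(1+u(R-1)\big).
\]
If $R\to\infty$ and $uR\log R\to c<\infty$, then $\kappa_R(u)\to c$. Fix $0<d'<d<x<x'$ and, for large $R$, set
\[
\epsilon=\frac{d'}{R\log R},\qquad m=\Big\lfloor\frac{R\log R}{x'}\Big\rfloor.
\]
Then $D\to d'$ and $m\epsilon\to d'/x'<1$.

By the ballot theorem with $\xi_i=mX_i$, the walk $n-mK_n$ is nonpositive at some $n\ge1$ with probability $m\epsilon$. This walk tends to $+\infty$ almost surely and its upward steps equal one. On that event it therefore equals zero at some $n\ge1$. At such a time, $K_n/n=1/m$ and $\max_i\lambda_i\le R/n\le R/m$. Lemma~\ref{lem:compare} gives
\[
\tD_n\ge\kappa_R(1/m)-\frac R{2m}\longrightarrow x'\qquad(R\to\infty).
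\]
For large $R$ we thus have $D\le d$ and $\Pr(\sup_n\tD_n\ge x)\ge m\epsilon$. Let $R\to\infty$, and then $d'\uparrow d$ and $x'\downarrow x$. \qed

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

\subsection{Upper Bound}
A uniformly chosen member of a stopped pool need not have law $q$, so the fixed-size proof of $\KL(p_n\|q)\le\E[\hD_n]$ does not apply. The loss is at most one nat.

\begin{lemma}[Stopped Certificate]\label{lem:stopped}
Every random sample size satisfies $\KL(p_\tau\|q)\le\E[\hD_\tau]+1$.
\end{lemma}

\begin{proof}
Let $f$ be bounded with $\E_q[e^f]=1$, and put $A_n=\frac1n\sum_{i\le n}e^{f(X_i)}$. The Donsker--Varadhan formula on $\{1,\dots,n\}$ gives
\[
\sum_{i=1}^n\lambda_if(X_i)\le\hD_n+\log A_n\qquad\text{for every }n.
\]
By Lemma~\ref{lem:ville}, $\Pr(\sup_nA_n\ge e^y)\le e^{-y}$, so $\E[\log_+\sup_nA_n]\le1$. Evaluating the display at $n=\tau$ gives $\E_{p_\tau}[f]\le\E[\hD_\tau]+1$. Take the supremum over $f$.
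\end{proof}

Put $\ell=\log N$. By \eqref{eq:tail}, $\Pr(\tD_\tau\ge x)\le d/x$. Since $\tD_\tau\le\log\tau$, Markov's inequality also gives $\Pr(\tD_\tau\ge x)\le Ne^{-x}$. Hence
\[
\E[\tD_\tau]\le\int_0^d dx+\int_d^\ell\frac dx\,dx+\int_\ell^\infty Ne^{-x}\,dx=d+d\log\frac\ell d+1.
\]
Lemmas~\ref{lem:compare} and~\ref{lem:stopped} complete the proof of (i).

\subsection{Lower Bound}
Let $a=d/\ell$. If $a=1$, the claimed bound is negative. It is also negative if $a<1/N$, since then $d\log(\ell/d)\le a\log^2(1/a)\le4/e^2$. So assume $1/N\le a<1$, and take $q(1)=1/N$ and $p(1)=a$. Then $w(1)=aN$ and $w(0)\le1$, so
\[
D\le a\log(aN)\le d,\qquad R:=w(1)/w(0)\ge aN.
\]
Let $\tau$ be the index of the first one, or $N$ if there is none by then. Summing over the number $j$ of preceding zeros,
\begin{equation}\label{eq:b}
b:=p_\tau(1)=\sum_{j=0}^{N-1}\frac1N\Big(1-\frac1N\Big)^j\frac R{R+j}
\ge\frac1N\sum_{j=0}^{N-1}\frac{a(1-j/N)}{a+j/N}.
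\end{equation}
The last summand is decreasing in $j$, so
\[
b\ge\int_0^1\frac{a(1-t)}{a+t}\,dt=a(1+a)\log\Big(1+\frac1a\Big)-a\ge a\log\frac1a-a.
\]
Binary entropy is at most $\log2$. Therefore
\[
\KL(p_\tau\|q)\ge b\ell-\log2\ge d\log(\ell/d)-d-1,
\]
which proves (ii). \qed

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

Note that $\E_p[L]\le D+1/e\le\mu$. We prove that, for every $\eta\in(0,1)$ and every random sample size $\tau$,
\begin{align}
\Gamma(p,q)&\ge(1-\eta)\Lambda-\mu\log(1/\eta)-\log2,\label{eq:low}\\
\KL(p_\tau\|q)&\le\frac\Lambda{1-\eta}+\mu\log(1/\eta)+3\mu+1+\log60.\label{eq:up}
\end{align}
The first inequality settles the case $\Lambda=\infty$. Otherwise take $\eta=1/(2+\Lambda/\mu)$. Then $\eta\Lambda\le\eta\Lambda/(1-\eta)\le\mu$, and the stated estimate follows from $1+\log60<6\le6\mu$. The moment criterion follows because $0\le\log_+L-\log_+(L/\mu)\le\log\mu$.

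\subsection{Lower Bound}
Define the nondecreasing function $k(v)=\lfloor\eta v\log_+v/\mu\rfloor$ and the rule
\[
\tau_*=\inf\{n\ge1:k(W_n)\ge n\}.
\]
A union bound gives $\Pr(\tau_*<\infty)\le\E[k(W_1)]\le\eta\,\E_p[L]/\mu\le\eta$. Given $\tau_*\ge n$, each $W_i$ with $i<n$ is conditioned on $k(W_i)<i$. By the association inequality this cannot raise its mean, so $\E[S_{n-1}\mid\tau_*\ge n]\le n-1$. Also, $W_n$ is independent of $S_{n-1}$ and of this event.

Let $\tau=\min\{\tau_*,N\}$. Keep only the outcomes in which $\tau_*\le N$ and the last point is resampled. By Jensen's inequality in $S_{n-1}$,
\begin{align*}
\E_{p_\tau}[L]
&\ge\sum_{n=1}^N\E\Big[\mathbf 1\{\tau_*\ge n\}\,\mathbf 1\{k(W_n)\ge n\}\,\frac{W_n\log_+W_n}{W_n+S_{n-1}}\Big]\\
&\ge(1-\eta)\,\E_p\Big[L\sum_{n=1}^{\min\{k(w),N\}}\frac1{w+n-1}\Big].
\end{align*}
For $v\ge1$ we have $v+k(v)\ge\max\{v,\eta v\log v/\mu\}$, and so
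\[
\sum_{n=1}^{k(v)}\frac1{v+n-1}\ge\log\frac{v+k(v)}v\ge\log_+\frac{\eta\log v}\mu\ge\log_+\frac{\log v}\mu-\log\frac1\eta.
\]
Monotone convergence gives $\liminf_{N}\E_{p_\tau}[L]\ge(1-\eta)\Lambda-\mu\log(1/\eta)$. Finally, $\E_q[e^L]\le2$, so the Donsker--Varadhan formula gives $\KL(p_\tau\|q)\ge\E_{p_\tau}[L]-\log2$. This proves \eqref{eq:low}.

\subsection{Upper Bound}
Define
\[
M^*=\sup_n\sum_{i=1}^n\lambda_i\log_+W_i,\qquad \nu=\max\big(\{1\}\cup\{n:S_n<n/4\}\big).
\]
The strong law shows that $\nu$ is almost surely finite. Use $\hD_n\le\log n$ for $n\le\nu$, and the identity in \eqref{eq:split} for $n>\nu$. This gives
\begin{equation}\label{eq:max}
\sup_n\hD_n\le\max\{\log\nu,\ M^*+\log4\}.
\end{equation}

\paragraph{Bounding $M^*$.}
Apply \eqref{eq:snismax} to $\varphi(v)=(\log_+v-y)_+$. For $0\le y<x$,
\begin{equation}\label{eq:shift}
\Pr(M^*\ge x)\le\frac{\E_p[(L-y)_+]}{x-y}.
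\end{equation}
Take $y=0$ for $x\le\mu/\eta$, and $y=\eta x$ for larger $x$. By Tonelli's theorem,
\[
\E[M^*]\le\int_0^{\mu/\eta}\min\Big\{1,\frac\mu x\Big\}dx+\int_{\mu/\eta}^\infty\frac{\E_p[L\,\mathbf 1\{L>\eta x\}]}{(1-\eta)x}\,dx
=\mu+\mu\log\frac1\eta+\frac\Lambda{1-\eta}.
\]

\paragraph{Bounding $\nu$.}
We claim that
\begin{equation}\label{eq:nu}
\E[\nu]\le15B\qquad\text{whenever }B\ge1\text{ and }p(w\le B)\ge\tfrac12.
\end{equation}
The variables $Y_i=W_i\mathbf 1\{W_i\le B\}/B$ lie in $[0,1]$ and have mean at least $1/(2B)$. Since $2^{-y}\le1-y/2$ on $[0,1]$, the process
\[
Z_n=2^{-(Y_1+\dots+Y_n)}e^{n/(4B)},\qquad Z_0=1,
\]
is a supermartingale. If $S_n<n/4$, then $Z_n\ge e^{n(1-\log2)/(4B)}\ge e^{n/(14B)}$. Ville's inequality gives $\Pr(\nu\ge m)\le e^{-m/(14B)}$ for $m\ge2$. Summing over $m$ yields $\E[\nu]\le1+14B$, which proves the claim.

By Markov's inequality for $L$ under $p$, we may take $B=e^{2\mu}$. Jensen's inequality then gives $\E[\log\nu]\le2\mu+\log15$. Bound the maximum in \eqref{eq:max} by the sum and apply Lemma~\ref{lem:stopped} to obtain \eqref{eq:up}. \qed

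\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\subsection{The Bias of the Harmonic Estimator}
Use the race of Appendix~\ref{app:race} with $n=N$. Then $U_1=F(T_I)$ and $U_2=F(T)$ are the two smallest of $N$ uniforms. The differential entropy of $U_1$ is $1-1/N-\log N$, and given $U_2$ it is uniform on $(0,U_2)$.

Given all the clocks $T_{1:N}$, the point $X_I$ is drawn from the conditional law of $X_1$ given $T_1$, evaluated at $T_I$. This has two consequences. First, this kernel maps the law of $T_1$ to $q$ and the law of $T_I$ to $p_N$. By data processing,
\begin{equation}\label{eq:bon}
\KL(p_N\|q)\le\KL\big(\mathrm{law}(U_1)\,\|\,\mathrm{Unif}(0,1)\big)=\log N-1+\frac1N.
\end{equation}
Second, $X_I\to T_I\to T$ is a Markov chain. Write $\mathrm{MI}$ for mutual information. By Lemma~\ref{lem:mixture} and data processing,
\begin{align*}
\E[\tD_N]-\KL(p_N\|q)&=\E[\KL(q_T\|p_N)]=\mathrm{MI}(X_I;T)\le\mathrm{MI}(U_1;U_2)\\
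&=1-\frac1N-\log N-\E[\log U_2]=H_{N-1}-\log N.
\end{align*}

\subsection{The Lower Bound}
Let $\phi$ be an overshoot-free certificate. For $0<\delta\le1$ and $s>0$, take
\[
q=\mathrm{Unif}(0,1),\qquad p(x)\propto\min\{1,x/\delta\}^s,
\]
and write $P_s(\delta)=\E[\phi(\bm\lambda)]$. We show that the two certificate inequalities near $\delta=0$ force the limiting value at $\delta=1$.

\paragraph{A polynomial constraint.}
The number $K$ of samples below $\delta$ is Binomial$(N,\delta)$. Given $K=k$, the unnormalized weights consist of $N-k$ ones and $k$ independent copies of $U^s$, with $U$ uniform, in uniformly random order. Hence $a_k=\E[\phi(\bm\lambda)\mid K=k]$ is finite and does not depend on $\delta$, and
\[
P_s(\delta)=\sum_{k=0}^N\binom Nk\delta^k(1-\delta)^{N-k}a_k.
\]
Dividing $N$ independent uniforms by their maximum leaves a one in a uniformly random position, together with $N-1$ independent uniforms. The normalized weights are unchanged by this division, so $a_N=a_{N-1}$. Thus $P_s$ has degree at most $N$, and $P_s'(1)=N(a_N-a_{N-1})=0$.

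\paragraph{Identifying the limit.}
For $\delta<1$ we have $w\le1/(1-\delta)$, and hence
\[
0\le P_s(\delta)\le\KL(p\|q)\le-\log(1-\delta).
\]
The coefficients of $P_s$ are therefore bounded uniformly in $s$. Along some sequence $s\to\infty$, they converge to those of a polynomial $P$ of degree at most $N$ with $P'(1)=0$.

For fixed $\delta<1$ and $s\to\infty$, the probability that the output falls below $\delta$ tends to $\Pr(K=N)=\delta^N$. Apply data processing to this event in $P_s(\delta)\ge\KL(p_N\|q)$. In the limit,
\[
(1-\delta^N)\log\frac{1-\delta^N}{1-\delta}+\delta^N\log\delta^{N-1}\le P(\delta)\le-\log(1-\delta).
\]
As $\delta\to0$, the two bounds differ by $O(\delta^N\log(1/\delta))=o(\delta^{N-1})$. So $P$ agrees with the Taylor series of $-\log(1-\delta)$ through degree $N-1$. The condition $P'(1)=0$ fixes the remaining coefficient:
\[
P(\delta)=\sum_{j=1}^{N-1}\frac{\delta^j}j-\frac{N-1}N\,\delta^N.
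\]
Thus $P_s(1)\to H_{N-1}-1+1/N$ along the sequence. Subtracting \eqref{eq:bon} for the pairs with $\delta=1$ shows that the supremum in the theorem is at least $H_{N-1}-\log N$. \qed

\section{Proof of Corollary~\ref{cor:sbon}}\label{app:cor}

Take $p=\pi_\beta$ and $q=\pi_0$, so that $D=D_\beta$ and $\log w$ equals $\beta r$ up to an additive constant. Then \eqref{eq:fixed} is immediate for $N=1$. For $N\ge2$ it follows from Theorems~\ref{thm:anytime} and~\ref{thm:optimal}, Lemma~\ref{lem:compare} and $H_{N-1}-\log N<\gamma$.

For \eqref{eq:variance}, we may assume that $\sigma=\sigma_\beta$ is finite. Apply \eqref{eq:shift} with $x=D+z$ and $y=D+z/2$. The inequality $(u-c)_+\le u^2/(4c)$ gives $\Pr(M^*\ge D+z)\le\sigma^2/z^2$ for $z>0$. Hence $\E[(M^*-D)_+]\le2\sigma$. Cantelli's inequality allows $B=e^{D+\sigma}$ in \eqref{eq:nu}, so
\[
\E[(\log\nu-D)_+]\le\sigma+\E[\log(1+\nu/B)]\le\sigma+\log16.
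\]
By \eqref{eq:max} and Lemma~\ref{lem:stopped},
\[
\KL(p_\tau\|q)\le D+3\sigma+1+\log64\le D+3\sigma+6.
\]

For \eqref{eq:bounded}, bounded rewards give $n\lambda_i\le e^{\beta R_{\max}}$ and $w\le e^{\beta R_{\max}}$. So both $\sup_n\tD_n$ and $D$ are at most $\beta R_{\max}$. Integrating \eqref{eq:tail} up to this level gives $\E[\tD_\tau]\le D+D\log(\beta R_{\max}/D)$. Lemmas~\ref{lem:compare} and~\ref{lem:stopped} finish the proof. \qed

\end{document}
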